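# Optimal deterministic bounds on the likelihood of a determinantal point process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a determinantal point process (DPP) on $n$ items is normalized by a large determinant, $\det(I+L)$. Using $m$ pseudo-inputs and $O(nm^2)$ operations, Bardenet and Titsias enclosed its logarithm in an interval whose width $t$ is the trace of the approximation residual. Later refinements at that cost still have width of order $t$ in the worst case. For every kernel of bounded trace, every choice of pseudo-inputs and $n\ge m^4$, we reduce the width to $O(t/m^2)$, deterministically and with the same order of operations. We prove that the factor $m^{-2}$ is optimal among all methods that never return a wrong interval. We also determine, up to one logarithm, the best width obtainable from a given number of kernel evaluations. For continuous domains we obtain third-order bounds from double integrals of the kernel, which are explicit in the usual Gaussian model. The bounds apply directly to variational inference and to exact Markov chain Monte Carlo.

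## 1 Introduction

DPPs model random sets whose elements repel each other [2]. Fitting one by likelihood requires $D=\log\det(I+L)$, where $L$ is a large kernel matrix or an integral operator. Bounds on $D$ that hold with certainty are especially useful, because they can replace $D$ inside a Metropolis–Hastings sampler without changing the chain. Affandi et al. [3] obtained such bounds from the leading eigenvalues of $L$. Bardenet and Titsias [1], building on sparse Gaussian processes [4], obtained them from $m$ pseudo-inputs instead. Their interval has width $t=\operatorname{tr}(L-Q)$, where $Q$ is the rank-$m$ approximation defined by the pseudo-inputs.

Both ends of this interval have since been improved [5–8], but its worst-case width has remained proportional to $t$. A second-order bound [9] is narrower, but evaluating it requires the whole matrix. Stochastic estimators [11, 12] can be cheap, but their guarantees are only probabilistic.

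We show that, at the cost of the bounds of [1], the width can be divided by a factor of order $m^2$, and by no more. The error of the variational bound of [1] is, to leading order, a combination of sums of all the entries of certain positive semidefinite matrices. Such sums can be certified from a small fraction of the entries. The main difficulty is that an entry of $L-Q$ costs $m$ operations. We arrange the computation so that most steps use entries of $L$, with the contribution of $Q$ subtracted in aggregate.

Section 2 proves the bounds for finite sets, and Section 3 applies them to inference. Section 4 treats continuous domains. Section 5 proves the matching lower bounds, and Section 6 discusses what remains open.

## 2 DPPs over finite sets

### 2.1 Likelihood and known bounds

Let $\mathcal Y$ be a set of $n$ items. We write $L$ both for a positive semidefinite (psd) kernel and for its Gram matrix on $\mathcal Y$. The associated DPP gives a subset $Y$ the probability $\det L_Y/\det(I+L)$. Set
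$$D=\log\det(I+L),\qquad \bar n=\operatorname{tr}\,L(I+L)^{-1}.$$
The number $\bar n\le\operatorname{tr}L$ is the expected size of a realization.

Given a set $\mathcal Z$ of $m\le n$ pseudo-inputs, possibly empty, define
$$Q=L_{\mathcal{YZ}}L_{\mathcal Z}^{+}L_{\mathcal{ZY}},\qquad R=L-Q\succeq0,\qquad t=\operatorname{tr}R,\qquad U=\log\det(I+Q)+t.$$
Proposition 1 of [1] states that
$$U-t\le D\le U.\tag{1}$$
If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $L$, then $t\ge\sum_{j>m}\lambda_j$, however the pseudo-inputs are optimized.

In the upper bound, $t$ has been replaced by $n\log(1+t/n)$ [5], by $\sum_i\log(1+R_{ii})$ [6, 7], and by a block version of that sum [8]. The lower bound has been raised by $\log(1+t/(1+\|Q\|))$ [5]. These changes do not alter the worst-case order of the width. For $Q=\mathbf 1\mathbf 1^T/(2n)$ and $R=(t/n)I$, we have $D\to U$ as $n\to\infty$, while the improved lower bound is at most $U-t/3$.

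Kawashima and Hino [9, Lemma 3.1] show that the tangent to $\log\det$ at $I+Q$ overestimates $D$ by at most $\frac12\|X\|_F^2$, where $X=(I+Q)^{-1/2}R(I+Q)^{-1/2}$. Exact evaluation of that tangent involves all $n^2$ entries of $L$. Bhattacharjee et al. [10] show that $ns$ entries of a psd matrix with entries $O(1/n)$ determine it to spectral error $O(s^{-1/2})$, deterministically. Our errors will decay as $1/s$ and be proportional to $t$.

We count exact real operations. A kernel evaluation costs $O(1)$, and factorizing or diagonalizing a symmetric matrix of order $b$ costs $O(b^3)$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product.

### 2.2 Narrower bounds on the likelihood

**Proposition 1.** *Let $L$ and $\mathcal Z$ be arbitrary, let $1\le s\le n$ be an integer, and put $N=1+\bar n+t$. Deterministic algorithms compute subintervals of (1) that contain $D$, with the following guarantees.*

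*(a) With $O(n(m+s))$ kernel evaluations and $O(n(m+s)^2)$ operations, the width is at most*
$$\frac{20\,t\,(\bar n+t)}{s}.$$

*(b) With $O\big(n(m^2+s)+s^3\min\{1,t\}^3\big)$ operations, kernel evaluations included, the width is at most*
$$\frac{360\,t\,N^2\sqrt{1+t}}{s}.$$

Part (b) is our main result. For $s=m^2$ and $n\ge m^4$, it costs $O(nm^2)$, and its width is $O(t/m^2)$ whenever $\operatorname{tr}L$ is bounded. Part (a) with $s=m$ costs $O(nm^2)$ for every $n$, and uses the same order of kernel evaluations as (1). Neither algorithm needs $\bar n$ or the spectrum of $L$, although (b) diagonalizes auxiliary matrices of order $O(m+s)$.

For comparison, suppose that $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$ and $n\ge m^4$. Take pseudo-inputs with the best possible order $t\asymp m^{1-\alpha}$, which exist by [20].

| Bounds | Operations | Width |
|---|---|---|
| Bardenet and Titsias [1] | $O(nm^2)$ | $\Theta(m^{1-\alpha})$ |
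| Proposition 1(a) | $O(nm^2)$ | $O(m^{-\alpha})$ |
| Proposition 1(b) | $O(nm^2)$ | $O(m^{-1-\alpha})$ |
| Tangent bound [9] | $O(n^2m)$ | $\Omega(m^{1-2\alpha})$ |
| Proposition 2 below, with counting measure | $O(n^2m)$ | $O(m^{1/2-2\alpha})$ |

The proof uses four lemmas. The first identifies the leading error in $U$, by taking the expansion of [9] one order further. Put
$$H=Q(I+Q)^{-1},\qquad \Gamma=\operatorname{tr}(HR)+\tfrac12\operatorname{tr}R^2.$$

**Lemma 2.1.** *We have $\max\{0,1-\|R\|\}\,\Gamma\le U-D\le\Gamma$. This also holds for positive trace-class operators $Q$ and $R$.*

*Proof.* With $X$ as above, $D=\log\det(I+Q)+\log\det(I+X)$ and $\operatorname{tr}X=t-\operatorname{tr}(HR)$. Hence
$$U-D=\operatorname{tr}(HR)+\operatorname{tr}\big(X-\log(I+X)\big)\ge0.$$
For $x\ge0$ we have $x^2/2-x^3/3\le x-\log(1+x)\le x^2/2$. The upper bound follows from $\|X\|_F\le\|R\|_F$. For the lower bound, use $\operatorname{tr}X^3\le\|R\|\operatorname{tr}R^2$ and
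$$\operatorname{tr}X^2=\operatorname{tr}R^2-2\operatorname{tr}(HR^2)+\operatorname{tr}(HRHR)\ge\operatorname{tr}R^2-2\|R\|\operatorname{tr}(HR).\qquad\square$$

The second lemma certifies the sum of the entries of a psd matrix. It combines a greedy form of Maurey's sampling argument [13] with merge-and-reduce [14]. Both are standard tools for kernel coresets [15, 16]. In the version below, the costs of an explicit low-rank term and of the remaining entries add rather than multiply.

**Lemma 2.2.** *Let $W$ be an $n\times n$ psd matrix with $W_{ij}=M_{ij}-\langle g_i,g_j\rangle$. Suppose each $M_{ij}$ can be computed in $O(c)$ operations, with $c\ge1$, and each $g_i\in\mathbb R^p$ in $O(p)$ operations. Put $\sigma=\sum_i\sqrt{W_{ii}}$, and let $k\ge1$ be an integer. With $O(n(ck+p))$ operations and $O(nk)$ entries of $M$, one can compute:*

1. *a vector $a\ge0$ with at most $k$ nonzero entries such that*
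$$\sum_i a_i\sqrt{W_{ii}}=\sigma,\qquad(\mathbf 1-a)^TW(\mathbf 1-a)\le20\sigma^2/k;$$
2. *an interval of width $20\sigma^2/k$ that contains $\mathbf 1^TW\mathbf 1$.*

*Proof.* Write $W_{ij}=\langle w_i,w_j\rangle$ and discard the zero vectors. We work with lists of positive multiples of the $w_i$. The mass of a list is the sum of the norms of its elements.

*Reducing one list.* Let $y_1,\dots,y_b$ have mass $\sigma'$, put $u_i=y_i/\|y_i\|$, and let $1\le\ell\le b$. Place intervals of lengths $\|y_i\|$ end to end, and cut their union into $\ell$ pieces of length $h=\sigma'/\ell$. Let $\beta_{ij}$ be the overlap of interval $i$ with piece $j$. At most $b+\ell$ overlaps are positive, and the vectors $z_j=\sum_i\beta_{ij}u_i$ sum to $\sum_iy_i$.

Starting from $e_0=0$, set $e_j=e_{j-1}+z_j-hu_{i_j}$. Here $i_j$ maximizes $\langle e_{j-1}+z_j,u_i\rangle$ among the $i$ with $\beta_{ij}>0$, so it minimizes $\|e_j\|$ among them. If $i$ were drawn with probabilities $\beta_{ij}/h$, then $z_j-hu_i$ would have mean zero and mean squared norm at most $h^2$. Therefore $\|e_j\|^2\le\|e_{j-1}\|^2+h^2$. The new list $hu_{i_1},\dots,hu_{i_\ell}$ has mass $\sigma'$, and its sum is within $\sigma'/\sqrt\ell$ of the old sum.

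Store the running vector through its coefficients on the list, together with the corresponding combination of the $g_i$. Adding a multiple of one $u_i$ costs $O(1+p)$, and an inner product with one $u_i$ costs $O(cb+p)$. There are $O(b)$ steps of each kind. The reduction thus takes $O(b(cb+p))$ operations and $O(b^2)$ entries of $M$.

*Reducing the whole list.* Start from the list of all $w_i$. In round $j=0,1,\dots$, let $n_j$ be the current length and put $k_j=2^jk$. If $n_j>8k_j$, split the list into blocks of lengths between $4k_j$ and $8k_j$, and reduce each block to length $k_j$. Otherwise reduce the whole list to length at most $k$ and stop.

Since $n_j\le n4^{-j}$, the total cost is $\sum_jO(n_j(ck_j+p))=O(n(ck+p))$, with $O(nk)$ entries of $M$. Mass is preserved throughout. By the triangle inequality, the sum of the list moves by at most
$$\frac{\sigma}{\sqrt k}\Big(1+\sum_{j\ge0}2^{-j/2}\Big)=\frac{(3+\sqrt2)\sigma}{\sqrt k}.$$
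As $(3+\sqrt2)^2<20$, writing the final sum as $\sum_ia_iw_i$ proves the first claim. The second follows from
$$\mathbf 1^TW\mathbf 1=(2\cdot\mathbf 1-a)^TWa+(\mathbf 1-a)^TW(\mathbf 1-a),$$
because the first term on the right can be computed exactly at the stated cost. $\square$

We will enlarge $\mathcal Z$ by items of $\mathcal Y$. Write $R_{ij}=\langle r_i,r_j\rangle$. Adding a set $S$ of items replaces each $r_i$ by $\Pi r_i$, where $\Pi$ is the orthogonal projection onto $\{r_i:i\in S\}^\perp$. So $Q$ increases and $R$ decreases in the psd order. At every stage $\operatorname{tr}H\le\bar n$, since $Q\preceq L$.

With $m'$ pseudo-inputs, a factorization $Q=FF^T$ with at most $m'$ columns costs $O(nm'^2)$. Computing $F(I+F^TF)^{-1}$ and $\log\det(I+Q)$ has the same cost. An entry of $R$ or $H$ then costs $O(1+m')$.

The next lemma selects items that make $\Gamma$ small. Its first stage uses the known link between Nyström approximation and quadrature for the squared kernel [17].

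**Lemma 2.3.** *Let $1\le k\le n$. With $O(n(m+k)^2)$ operations and $O(n(m+k))$ kernel evaluations, one can add at most $2k$ items to $\mathcal Z$ and compute a number $\gamma\le20t(\bar n+t)/k$ that bounds the new value of $\Gamma$ from above.*

*Proof.* Let $B_{ij}=\langle b_i,b_j\rangle$ be any psd matrix. Apply Lemma 2.2 with $p=0$ to $B\circ R$, the Gram matrix of the $b_ir_i^T$. By Cauchy–Schwarz, $\sigma^2\le\operatorname{tr}B\operatorname{tr}R$. Add the support of $a$ to $\mathcal Z$. Since $\Pi r_i=0$ on that support, the new residual $R'$ satisfies
$$\operatorname{tr}(BR')=\Big\|\sum_ib_ir_i^T\Pi\Big\|_F^2=\Big\|\sum_i(1-a_i)b_ir_i^T\Pi\Big\|_F^2\le\frac{20\operatorname{tr}B\operatorname{tr}R}{k}.\tag{2}$$

Do this first with $B=R$, obtaining $Q_1,R_1,H_1$. Repeat it from there with $B=H_1$, obtaining $Q_2,R_2,H_2$. Both calls have $c=m+k$, which gives the stated cost. By (2),
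$$\|R_1\|_F^2\le\operatorname{tr}(RR_1)\le20t^2/k,\qquad\operatorname{tr}(H_1R_2)\le20t\operatorname{tr}(H_1)/k.$$

Let $E=R_1-R_2=Q_2-Q_1\succeq0$. The identity $H_2-H_1=(I+Q_1)^{-1}E(I+Q_2)^{-1}$ gives $\|H_2-H_1\|_F\le\|E\|_F$. Also $\|E\|_F^2+\|R_2\|_F^2\le\|R_1\|_F^2$, because $\operatorname{tr}(ER_2)\ge0$. The new $\Gamma$ is therefore at most
$$\operatorname{tr}(H_1R_2)+\|E\|_F\|R_2\|_F+\tfrac12\|R_2\|_F^2\le\operatorname{tr}(H_1R_2)+\|R_1\|_F^2.$$
Take $\gamma=20t(t+\operatorname{tr}H_1)/k$. $\square$

The last lemma will be applied only to a small matrix. It is an instance of the barrier method [18, 19], and we include a proof to fix the constant and the cost.

**Lemma 2.4.** *Let $G$ be psd of order at most $b$, with $\operatorname{tr}G\le\tau$ and $\tau>0$, and let $1\le k\le b$. In $O(b^3+b^2k^2)$ operations, one can choose at most $k$ pivots whose Schur complement in $G$ has norm at most $2\tau/k$.*

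*Proof.* Put $\delta=1/(2\tau)$, and let $G_j$ be the Schur complement after $j$ pivots, padded with zeros. We maintain
$$j\delta\|G_j\|<1,\qquad\operatorname{tr}P_j\le\tau,\qquad\text{where }P_j=G_j(I-j\delta G_j)^{-1}.$$
This holds for $j=0$. If $G_j=0$, stop. Otherwise write $P=P_j$, and pivot on an index $i$ with $P_{ii}>0$ that maximizes $(P^2)_{ii}/P_{ii}$. This ratio is at least $\operatorname{tr}(P^2)/\tau$. The pivot is valid because $P$ and $G_j$ have the same null space.

The Sherman–Morrison formula gives
$$P':=G_{j+1}(I-j\delta G_{j+1})^{-1}=P-P_{\cdot i}P_{i\cdot}/P_{ii}.$$
Thus $0\preceq P'\preceq P$ and $\delta\|P'\|\le1/2$. The commuting factors in $I-(j+1)\delta G_{j+1}=(I-j\delta G_{j+1})(I-\delta P')$ are positive definite, so the first condition persists. Moreover $P_{j+1}=P'(I-\delta P')^{-1}$, so
$$\operatorname{tr}P_{j+1}\le\operatorname{tr}P'+2\delta\operatorname{tr}P'^2\le\operatorname{tr}P-\frac{\operatorname{tr}P^2}{\tau}+\frac{\operatorname{tr}P^2}{\tau}\le\tau.$$
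After $k$ steps, $\|G_k\|<2\tau/k$.

For the cost, diagonalize $G$ once, and let $G'$ be its part with eigenvalues at most $\tau/k$. Then $I-j\delta G'\succeq I/2$, and $G_j-G'$ is known in factored form with rank at most $2k$. By the Woodbury formula, $P_j$ and $P_j^2$ are diagonal plus rank $O(k)$ in the eigenbasis of $G$. Their diagonals in the original basis cost $O(b^2k)$ per step. $\square$

*Proof of Proposition 1.* We may assume $t>0$, and we intersect the final interval with (1). For (a), apply Lemma 2.3 with $k=s$. By Lemma 2.1, $D\in[U-\gamma,U]$ for the enlarged set of pseudo-inputs.

For (b), $t$ and $N$ keep their initial values throughout, while $Q,R,H,U,\Gamma$ refer to the current set of $m'$ pseudo-inputs. We use the following construction twice. Diagonalize $F^TF$ to write $Q=\sum_jq_j\phi_j\phi_j^T$, with $q_j>0$ and orthonormal $\phi_j$. Put
$$h_j=\frac{q_j}{1+q_j},\qquad\nu=\sum_jh_j\le\min\{\bar n,m'\}.$$
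Split $Q=Q_>+Q_\le$ according to whether $q_j>1$. Both $\operatorname{rank}Q_>$ and $\operatorname{tr}Q_\le$ are at most $2\nu$. Define
$$W=(L-Q_>)\circ(L-Q_>)-Q_\le\circ Q_\le=(2Q_\le+R)\circ R.\tag{3}$$

By the Schur product theorem, $W\succeq R\circ R\succeq0$. An entry of $L-Q_>$ costs $O(1+\nu)$. If $(Q_\le)_{ij}=\langle f_i,f_j\rangle$, then $Q_\le\circ Q_\le$ is the Gram matrix of the vectors $f_i\otimes f_i$. Hence Lemma 2.2 applies to $W$ with
$$c=1+\nu,\qquad p=m'^2,\qquad\sigma^2\le(4\nu+t)t\le4Nt.\tag{4}$$

*Step 1: control $\|R\|$.* Form (3) for the initial pseudo-inputs, and apply Lemma 2.2 with $k=b:=\lceil s\min\{1,t\}/(1+\nu)\rceil$. This costs $O(n(m^2+s))$. Since $W\succeq R\circ R$,
$$\Big\|\sum_i(1-a_i)r_ir_i^T\Big\|_F\le\frac{\sqrt{20}\,\sigma}{\sqrt b},\qquad\sum_ia_iR_{ii}\le\sigma.$$
Apply Lemma 2.4 to the matrix $(\sqrt{a_ia_j}R_{ij})$ on the support of $a$, with $\tau=\sigma$ and $k=\lceil\sqrt b\rceil$. Including the formation of this matrix, the cost is $O(b^2m+b^3)=O(nm^2+b^3)$.

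Add the pivots to $\mathcal Z$. Their Schur complement is the Gram matrix of the vectors $\sqrt{a_i}\,\Pi r_i$, so $\|\Pi\sum_ia_ir_ir_i^T\Pi\|\le2\sigma/\sqrt b$. The new residual therefore has norm
$$\Big\|\Pi\sum_ir_ir_i^T\Pi\Big\|\le\rho:=\frac{7\sigma}{\sqrt b}\le14N\sqrt{\frac{1+t}{s}}.$$

*Step 2: control $\Gamma$.* Apply Lemma 2.3 with $k=\lceil\sqrt s\rceil$. We now have $m'=O(m+\sqrt s)$, so the cost is $O(n(m^2+s))$. The bound $\|R\|\le\rho$ persists, and $\Gamma\le\gamma\le20tN/\sqrt s$. By Lemma 2.1,
$$0\le D-(U-\Gamma)\le\rho\gamma\le\frac{280\,tN^2\sqrt{1+t}}{s}.\tag{5}$$

*Step 3: enclose $\Gamma$.* Form (3) for the final pseudo-inputs. We have $\frac12\mathbf 1^TW\mathbf 1=\operatorname{tr}(Q_\le R)+\frac12\operatorname{tr}R^2$, and hence
$$\Gamma=\tfrac12\mathbf 1^TW\mathbf 1+\sum_jd_j\,\phi_j^TR\phi_j,\qquad d_j=\begin{cases}h_j&\text{if }q_j>1,\\-q_jh_j&\text{if }q_j\le1.\end{cases}$$
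In both cases $|d_j|\le2h_j^2$. By (4), Lemma 2.2 with $k=\lceil s/(1+\nu)\rceil$ encloses $\frac12\mathbf 1^TW\mathbf 1$ to width $40tN^2/s$, at cost $O(n(s+m'^2))$.

The number $\phi_j^TR\phi_j$ is the sum of the entries of the psd matrix
$$(\phi_j\phi_j^T)\circ L-(\phi_j\phi_j^T)\circ FF^T.$$
Lemma 2.2 applies to it with $c=1$, $p=m'$ and $\sigma^2\le t$. Use $k_j=\lceil sh_j/\nu\rceil$. The total cost is $O\big(n\sum_j(k_j+m')\big)=O(n(s+m'^2))$, and the total width is at most
$$\sum_j2h_j^2\,\frac{20t\nu}{sh_j}=\frac{40t\nu^2}{s}.$$

We have enclosed $\Gamma$ to width $80tN^2/s$. Since $U$, $\rho$ and $\gamma$ have been computed, (5) completes the proof. $\square$

## 3 Learning a DPP with the new bounds

### 3.1 Variational inference

For realizations $Y_1,\dots,Y_J$ and a kernel $L_\theta$, the log likelihood is $\sum_j\log\det(L_\theta)_{Y_j}-JD(\theta)$. Replacing $D(\theta)$ by the upper endpoint from Proposition 1 gives a lower bound at least as tight as the one obtained from (1). If the width is at most $\varepsilon$ throughout a parameter set, any maximizer of this lower bound is within $J\varepsilon$ of the largest log likelihood on that set.

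### 3.2 Markov chain Monte Carlo inference

The retrospective sampler used in [1, 3] draws a uniform $u$ and refines an interval for the log acceptance ratio until $\log u$ falls outside it. Since $\log u$ has density at most one, an interval of width $w$ leaves the decision open with probability at most $w$.

Suppose that $\operatorname{tr}L_\theta\le T$ at the current and proposed states, with $T\ge1$. Apply Proposition 1(a) with no pseudo-inputs and $s=1,2,4,\dots$, and compute exactly once $s>n$. Stage $s$ uses $O(ns)$ kernel evaluations and leaves the decision open with probability at most $80JT^2/s$. Summing over stages, an exact transition takes $O(nJT^2\log n)$ kernel evaluations in expectation.

This requires no decay of the spectrum. By contrast, for $L=(T/n)I$, the width of (1) stays at least $T/2$ as long as $m\le n/2$.

## 4 Continuous DPPs

### 4.1 Setting

Let $\mu$ be a base measure. Assume that $L(x,y)=\langle v(x),v(y)\rangle$ for a measurable map $v$ into a separable Hilbert space, and that $\int L(x,x)\,d\mu<\infty$. The integral operator $\mathcal L$ on $L^2(\mu)$ is then positive and trace-class, and the normalizing constant is the Fredholm determinant $\det(I+\mathcal L)$.

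Let $\mathcal Z=\{z_1,\dots,z_m\}$, with $L_{\mathcal Z}$ invertible. Define $\mathcal Q,\mathcal R,\mathcal H$ and $D,U,t,\bar n,\Gamma$ as in Section 2, with operators in place of matrices. Proposition 2 of [1] extends (1) to this setting, using
$$\Psi_{ab}=\int L(z_a,x)L(x,z_b)\,d\mu(x).$$
In these terms, $t=\operatorname{tr}\mathcal L-\operatorname{tr}(L_{\mathcal Z}^{-1}\Psi)$ and $U=\log\det(I+L_{\mathcal Z}^{-1}\Psi)+t$. We also use the double integrals
$$\Xi_{ab}=\iint L(z_a,x)L(x,y)L(y,z_b)\,d\mu(x)\,d\mu(y),\qquad\omega=\iint L(x,y)^2\,d\mu(x)\,d\mu(y).$$
For the Gaussian model used in the experiments of [1], these are explicit (Appendix B), so the bounds below still cost $O(m^3)$.

### 4.2 Third-order bounds on the likelihood

**Proposition 2.** *Let $\rho\ge0$ be given by $\rho^2=\omega-2\operatorname{tr}(L_{\mathcal Z}^{-1}\Xi)+\operatorname{tr}\big((L_{\mathcal Z}^{-1}\Psi)^2\big)$. Then*
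$$\Gamma=\operatorname{tr}\big[(L_{\mathcal Z}+\Psi)^{-1}(\Xi-\Psi L_{\mathcal Z}^{-1}\Psi)\big]+\tfrac12\rho^2,$$
*and*
$$U-\Gamma\le\log\det(I+\mathcal L)\le U-\max\{0,1-\rho\}\,\Gamma.\tag{6}$$
*The width of (6) is at most $t^2(1+t/2)$. Moreover, for every $k\ge1$, there are at most $2k$ points whose addition to $\mathcal Z$ makes the width at most $t^2(\bar n+t)/k^{3/2}$, where $t$ is the residual trace before the addition.*

*Proof.* Let $A:\mathbb R^m\to L^2(\mu)$ send the $a$th basis vector to $L(z_a,\cdot)$. Then $A^*A=\Psi$, $A^*\mathcal LA=\Xi$ and $\mathcal Q=AL_{\mathcal Z}^{-1}A^*$. The Woodbury formula gives $\mathcal H=A(L_{\mathcal Z}+\Psi)^{-1}A^*$. Expanding the traces shows that $\rho$ is the Hilbert–Schmidt norm of $\mathcal R$, and gives the formula for $\Gamma$.

Since $\|\mathcal R\|\le\rho$, Lemma 2.1 yields (6), with width at most $\rho\Gamma$. The first estimate follows from $\rho\le t$ and $\Gamma\le t+t^2/2$.

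For the second, consider psd kernels $B(x,y)=\langle b(x),b(y)\rangle$ and $R(x,y)=\langle r(x),r(y)\rangle$. Put $w=b\otimes r$ and $\sigma=\int\|w\|\,d\mu$, so that $\sigma^2\le\operatorname{tr}\mathcal B\operatorname{tr}\mathcal R$. If $\sigma>0$, draw $x_1,\dots,x_k$ independently from $\|w\|\,d\mu/\sigma$. Then
$$\mathbb E\,\Big\|\int w\,d\mu-\frac\sigma k\sum_{j}\frac{w(x_j)}{\|w(x_j)\|}\Big\|^2\le\frac{\sigma^2}k.$$
Some draw therefore gives (2) with $20$ replaced by $1$. If $\sigma=0$, no points are needed. The two stages of Lemma 2.3 now give $\rho\le t/\sqrt k$ and $\Gamma\le t(\bar n+t)/k$. Points with linearly dependent features can be dropped, which keeps $L_{\mathcal Z}$ invertible. $\square$

## 5 Optimality of the bounds

We return to finite sets. Call an instance $(L,\mathcal Z)$ *$\Delta$-ambiguous* if the following holds. For every choice of at most $ns$ off-diagonal entries of the matrix $L$, some psd kernel agrees with $L$ on those entries, on the diagonal and on all pairs involving a point outside $\mathcal Y$, and has a value of $D$ that differs by at least $\Delta$.

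On such an instance, any method that makes at most $ns$ kernel evaluations and never returns a wrong interval must return width at least $\Delta$. This includes adaptive and randomized methods, since any run on the first kernel is also a run on the second.

**Proposition 3.** *Let $m,s\ge1$ and $n\ge2$ be integers, and let $0<t\le s$.*

*(i) If $n\ge64s$, there is an instance with $m$ pseudo-inputs, residual trace $t$ and $\operatorname{tr}L=\frac12+t$ that is $\Delta$-ambiguous for $\Delta=t(1+t)/(768s)$.*

*(ii) There are absolute constants $c,C>0$ with the following property. If $\nu$ is an integer with $1\le\nu\le\min\{m,s\}$, and $n\ge Cs\log n$, then there is an instance with $m$ pseudo-inputs, residual trace $t$ and $\operatorname{tr}L=\nu+t$ that is $\Delta$-ambiguous for $\Delta=c\,t\nu/(s\log n)$.*

A method using $O(nm^2)$ operations makes $O(nm^2)$ kernel evaluations. Part (i) thus shows that the width $O(t/m^2)$ of Proposition 1(b) is optimal, up to a constant, on kernels of bounded trace. Since $\bar n\le\operatorname{tr}L$, the two parts together show that Proposition 1(a) has the optimal joint dependence on $t$, $\bar n$ and $s$, up to a factor $\log n$.

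*Proof.* In both parts we prescribe $F\in\mathbb R^{n\times m}$ and take $R=(t/n)I$. To realize this instance, give item $i$ the feature vector $(F_{i\cdot},r_i)$. Give the pseudo-inputs the standard basis vectors of $\mathbb R^m\times\{0\}$, and give all other points the feature vector zero.

View the chosen entries as the edges of a graph. It suffices to replace $R$ by $(t/n)A$, where $A$ is psd, has unit diagonal and vanishes on the edges. Let $V$ be the set of vertices of degree at most $4s$, so that $|V|\ge n/2$.

For (i), take $Q=\mathbf 1\mathbf 1^T/(2n)$. Colour $V$ properly with $8s$ colours, giving each vertex in turn a least used admissible colour. At least $4s$ colours are admissible each time, so every class has size at most $n/(4s)+1\le n/(2s)$. Partition the items into these classes and the remaining singletons.

For any partition, let $A_{ij}$ indicate that $i$ and $j$ share a cell, and let $p_a$ be the fraction of the items in cell $a$. For the partition just constructed, $A$ has the required properties. The matrix determinant lemma gives
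$$D=\sum_a\log(1+tp_a)+\log\Big(1+\frac12\sum_a\frac{p_a}{1+tp_a}\Big).$$

Split a cell into two parts with fractions $p$ and $q$, noting that $t(p+q)\le1$. The first sum increases by
$$\log\Big(1+\frac{t^2pq}{1+t(p+q)}\Big)\ge\frac{t^2pq}4.$$
The inner sum, which lies in $[0,1]$, increases by
$$\frac{tpq}{1+t(p+q)}\Big(\frac1{1+tp}+\frac1{1+tq}\Big)\ge\frac{tpq}2.$$
The derivative of $\log(1+x/2)$ is at least $1/3$ on $[0,1]$. So $D$ increases by at least $t(1+t)pq/6$, while $\sum_ap_a^2$ decreases by $2pq$.

Keep splitting until all cells are singletons, at which point $A=I$. Initially $\sum_ap_a^2\ge1/(32s)$, by Cauchy–Schwarz on the colour classes. At the end $\sum_ap_a^2=1/n\le1/(64s)$. The total change in $D$ is therefore at least $t(1+t)/(768s)$.

Hiding blocks among unread entries is also the idea of the eigenvalue lower bound in [10, Theorem 10]. Part (ii) needs a different construction, given in Appendix A. $\square$

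## 6 Discussion

For kernels of bounded trace and large ground sets, the best width that can be certified at the cost of the bounds of [1] is of order $t/m^2$, rather than $t$.

Several questions remain. We do not know whether the term $s^3\min\{1,t\}^3$ can be removed from Proposition 1(b), or whether its dependence on $N$ can be lowered to that of part (a). The logarithm in Proposition 3(ii) may be an artefact of the proof. In the continuous case, our bounds need double integrals that [1] does not. Finally, our results assume exact arithmetic and their constants are not optimized, so the gain at moderate $m$ has yet to be measured.

## Appendix A. Dependence on the expected number of points

**Lemma A.1.** *There are absolute constants $C_0,C_1$ such that, for $n\ge2$ and $1\le\nu\le s\le n$, some $\Phi\in\{\pm1\}^{n\times\nu}$ satisfies $\|\Phi\|^2\le C_0n$ and*
$$\operatorname{tr}(\Phi^TB\Phi)\le\Lambda\operatorname{tr}B,\qquad\Lambda=C_1s\log n,$$
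*for every psd $B$ with at most $4s$ nonzero off-diagonal entries per column.*

*Proof.* Choose the signs independently and uniformly. The standard bound $\|\Phi\|=O(\sqrt n+\sqrt\nu)$ holds with probability at least $1/2$ [22, Theorem 4.4.5].

Let $\Pi$ be an orthogonal projection of rank $k$, let $\xi$ be a column of $\Phi$, and let $g$ be an independent standard Gaussian vector. Then
$$\mathbb E\,e^{\|\Pi\xi\|^2/4}=\mathbb E\,e^{\langle\Pi g,\xi\rangle/\sqrt2}\le\mathbb E\,e^{\|\Pi g\|^2/4}=2^{k/2}.$$

Let $\mathcal V$ be the set of integer vectors with at most $4s+1$ nonzero entries, each at most $2n^2$ in absolute value. Then $|\mathcal V|\le(5n^3)^{4s+1}$. Put $\Lambda_0=4\log(4\cdot2^{\nu/2}|\mathcal V|)=O(s\log n)$. By Markov's inequality and a union bound, outside an event of probability at most $\sum_{k\ge1}4^{-k}=1/3$,
$$\operatorname{tr}(\Phi^T\Pi\Phi)\le\Lambda_0\operatorname{tr}\Pi\tag{7}$$
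for every projection $\Pi$ onto a span of vectors in $\mathcal V$. Fix $\Phi$ satisfying (7) and the norm bound.

We next use a known identity for volume sampling [21]. For any matrix $G$, the matrix $GG^T(I+GG^T)^{-1}$ is a convex combination of the projections $\Pi_S$ onto spans of subsets $S$ of its columns. Indeed, $\det(I+GG^T)=\sum_S\det(G_S^TG_S)$. Appending a column $x$ and subtracting gives
$$\det(I+GG^T)\,x^T(I+GG^T)^{-1}x=\sum_S\det(G_S^TG_S)\,\|(I-\Pi_S)x\|^2.$$

If $B$ is psd with columns in $\mathcal V$, taking $G=B/\theta$ shows that (7) holds with $B^2(B^2+\theta^2I)^{-1}$ in place of $\Pi$. Since
$$B=\frac2\pi\int_0^\infty B^2(B^2+\theta^2I)^{-1}\,d\theta,$$
it also holds with $B$ in place of $\Pi$.

For a general nonzero $B$ as in the statement, rescale so that $\operatorname{tr}B=n^2$. Round its entries towards zero, which changes it by at most $n$ in operator norm, and add $nI$. The result $B'$ has columns in $\mathcal V$, and satisfies $B'\succeq B$ and $\operatorname{tr}B'\le2\operatorname{tr}B$. The claim follows for any $\Lambda\ge2\Lambda_0$. $\square$

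*Proof of Proposition 3(ii).* Take $Q=\Phi\Phi^T/n$, and let $\Phi_V$ be $\Phi$ with the rows outside $V$ set to zero. Consider the cone obtained by restricting psd matrices on $V$ to their diagonal and edge entries. It is closed, because the diagonal bounds all the entries of a psd matrix. Its dual consists of the psd matrices supported on those entries.

By Lemma A.1, the restriction of $\Lambda I-\Phi_V\Phi_V^T$ pairs nonnegatively with the dual cone. It is therefore the restriction of a psd matrix $E$ on $V$. Define $A$ to be $(E+\Phi_V\Phi_V^T)/\Lambda$ on $V$, extended by an identity block outside $V$. Then $A$ has unit diagonal, vanishes on the edges, and satisfies $A\succeq\Phi_V\Phi_V^T/\Lambda$. Consequently
$$\operatorname{tr}(QA)\ge\frac{\|\Phi^T\Phi_V\|_F^2}{n\Lambda}\ge\frac{(\operatorname{tr}\Phi^T\Phi_V)^2}{\nu n\Lambda}=\frac{|V|^2\nu}{n\Lambda}\ge\frac{n\nu}{4\Lambda}.$$

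Put $\beta=1+t/n\le2$ and $\widetilde H=Q(\beta I+Q)^{-1}$. We have $\widetilde H\succeq Q/(2+C_0)$ and $\operatorname{tr}\widetilde H\le\nu$. Concavity of $\log\det$ and $\operatorname{tr}(A-I)=0$ give
$$\log\det\Big(I+Q+\frac tnI\Big)-\log\det\Big(I+Q+\frac tnA\Big)\ge\frac t{n\beta}\operatorname{tr}\big(\widetilde H(A-I)\big)\ge\frac t{n\beta}\Big(\frac{n\nu}{4(2+C_0)\Lambda}-\nu\Big).$$
For $n\ge8(2+C_0)\Lambda$, this is at least $t\nu/(16(2+C_0)\Lambda)$. $\square$

## Appendix B. $\Xi$ and $\omega$ for Gaussian kernels

Let $L(x,y)=\exp\big(-\sum_d(x_d-y_d)^2/(2\sigma_d^2)\big)$, and let $\mu$ have density $\kappa\prod_d\mathcal N(x_d\mid\mu_d,\eta_d\sigma_d^2)$. In the coordinates $(x_d\pm y_d)/\sqrt2$, the double integrals separate, giving
$$\omega=\kappa^2\prod_d(1+4\eta_d)^{-1/2},$$
$$\Xi_{ab}=\kappa^2\prod_d\frac{\exp\Big(-\dfrac{(z_{a,d}+z_{b,d}-2\mu_d)^2}{4\sigma_d^2(1+\eta_d)}-\dfrac{(1+2\eta_d)(z_{a,d}-z_{b,d})^2}{4\sigma_d^2(1+3\eta_d)}\Big)}{\sqrt{(1+\eta_d)(1+3\eta_d)}}.$$
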